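# Estimation of Shape-Restricted Cost Functions and Their Derivatives with More Inputs than Observations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of a unit cost function when the number $d$ of relative prices may be far larger than the sample size $n$. The function is assumed only to be continuous, monotone non-decreasing and concave, with values in $[0,1]$. Relative prices are bounded above and away from zero. They have a known distribution, generated by independent shocks with summable effects. When bounded, noisy factor demands are observed along with cost, a shape-restricted minimum distance estimator has mean squared error $O((\log\log n/\log n)^2)$ uniformly in $d$. With the cost equation alone, the same bound holds with $n/\log(2d)$ in place of $n$.

For independent prices with densities bounded above and below, we also estimate derivatives. With the demand equations, the summed squared error is at most $(\log n)^{-1+o(1)}$ for the factor demands, when extreme own prices are downweighted, and at most $n^{-1/2+o(1)}$ for the matrix of average cross-price effects. Without them, the bound for this matrix is $n^{-1/3+o(1)}$, provided $\log d\le n^{1/4}$. Lower bounds for uniform prices and large $d$ show that none of these four exponents can be improved.

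Keywords and Phrases: shape-restricted functions, cost functions, curse of dimensionality, share equations, substitution matrix, minimax rates.

JEL Classification: C13, C14, C55, D24.

## 1 Introduction

Production theory says that a cost function is non-negative, monotone, homogeneous and concave, and it says little else. A long line of research has asked whether these properties are enough to recover costs, factor demands and substitution patterns from data. The answers obtained so far concern a fixed, and in practice very small, number of inputs.

One group of results dispenses with functional form. Gallant (1981) and El Badawi, Gallant and Souza (1983) use Fourier series of growing length. Chak, Madras and Smith (2001) use shape-restricted Bernstein polynomials in two relative prices. They prove consistency for the function, for its gradient and, under third derivative bounds, for its Hessian. They remark that the results extend to higher dimensions, and their simulations indicate that share equations matter greatly for elasticities. Hall and Yatchew (2007) show that derivative data can improve rates of convergence. For fixed $d$, the minimax mean squared error for a Lipschitz concave function is of order $n^{-4/(d+4)}$ [see Kur, Gao, Guntuboyina and Sen (2020)]. This expression no longer tends to zero once $d$ reaches $\log n$.

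A second group of results accommodates many prices by adding assumptions that production theory does not supply. Examples are sparsity [Xu, Chen and Lafferty (2016); Chernozhukov, Hausman and Newey (2019)], stronger forms of concavity [Ki and Guntuboyina (2025)] and permutation invariance [Monardo (2026)].

A third group of results, outside econometrics, is the closest to ours. Friedgut (1998) and Austin (2016) show that functions whose total sensitivity to their arguments is bounded are close to functions of boundedly many arguments. Feldman and Vondrák (2015, 2016) study maxima of non-negative linear functions under the uniform distribution on $\{0,1\}^d$. Such a function is within $\eta$ of a polynomial of degree $O(1/\eta)$ in $2^{O(1/\eta)}$ variables, and learning it requires $2^{\Omega(1/\eta)}$ observations. Counting the monomials gives $2^{O(1/\eta^2)}$ parameters. In terms of mean squared error, this leaves a gap between $1/\log n$ and $1/(\log n)^2$.

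This paper shows that the restrictions of production theory are by themselves enough for estimation with any number of inputs, provided factor demands are observed and the price distribution satisfies the conditions of Section 2. The reason is that cost shares add up to one, so the total sensitivity of cost to prices does not grow with $d$. Three findings follow.

1. For the cost function the correct exponent is that of $1/(\log n)^2$. The upper bound allows continuous and perfectly collinear prices. On the discrete cube it closes the gap just described up to powers of $\log\log n$.
2. For independent prices, factor demands and average substitution effects can also be estimated uniformly in $d$. The latter converge at a polynomial rate without any sparsity assumption.
3. The demand equations remove all dependence on $d$. They also raise the exponent for substitution effects from $1/3$ to $1/2$.

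The proofs rest on two lemmas. The first bounds all moments of the sensitivity of a cost function. Its second moment case recovers the spectral bound of Feldman and Vondrák (2015), and its proof is a weighted version of the encoding argument of Razborov (1995). The second is a real-valued variant of a theorem of Kelman, Kindler, Lifshitz, Minzer and Safra (2020), and it uses their idea of random partitions. Both lemmas are proved in full. Recovering a structured function by matching its Fourier coefficients appears in Feldman (2012). Sample sizes logarithmic in $d$ for bounded polynomials appear in Eskenazis and Ivanisvili (2022).

Section 2 sets out the model and the estimator. Section 3 gives the rates of convergence, and Section 4 gives the lower bounds. Section 5 concludes, and the Appendix contains the proofs.

## 2 The Model and The Estimator

There are $d+1$ inputs, one of which is the numeraire, and $x$ is the vector of relative prices. Let $\Psi$ be the set of continuous, monotone non-decreasing, concave functions from $[0,1]^d$ into $[0,1]$. This is the class of Chak, Madras and Smith (2001) in $d$ variables, without strict concavity or differentiability. Subscripts on $h$ denote partial derivatives.

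Prices will lie in $[\frac12,1]^d$. At every such $x$, each $h\in\Psi$ has a supergradient $q(x)$ with

$$h(y)\le h(x)+q(x)\cdot(y-x)\ \text{ for all } y\in[0,1]^d,\qquad q(x)\ge0,\qquad \sum_i q_i(x)\le 2. \tag{1}$$

The last inequality follows by putting $y=0$, and boundary points are handled by taking limits. By Shephard's lemma, $q(x)$ is a vector of factor demands. The planes in (1) have non-negative intercepts. Hence on $[\frac12,1]^d$ each $h\in\Psi$ is the unit cost function of a constant returns technology.

The observations are *i.i.d.* over $t=1,\dots,n$. Fix $M\ge2$. In the **single equation model** we observe $(X_t,Y_t)$, where

$$Y_t=h(X_t)+\epsilon_t,\qquad h\in\Psi,\qquad E[\epsilon_t|X_t]=0,\qquad E[\exp(\epsilon_t^2/M)|X_t]\le2 .$$

In the **multi-equation model** we also observe a vector of input quantities $Q_t\ge0$ with $\sum_iQ_{ti}\le M$. Its conditional mean $q(X_t)=E[Q_t|X_t]$ satisfies (1). The errors may be correlated across equations in any way.

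**Assumption 1:** $X=\Phi(Z)\in[\frac12,1]^d$, where $Z=(Z_b)_{b\ge1}$ is a sequence of independent fair signs and

$$|\Phi_i(y)-\Phi_i(z)|\le\sum_{b:\,y_b\ne z_b}\lambda_{ib},\qquad \lambda_{ib}\ge 0,\qquad \sum_b\lambda_{ib}\le L\quad\text{for every } i .$$

The map $\Phi$ and the numbers $\lambda_{ib}$ are known. The signs need not be observed.

For derivatives we use a stronger condition.

**Assumption 2:** The coordinates of $X$ are independent, with known densities $p_i$ on $[\frac12,1]$ satisfying $1/L\le p_i\le L$.

Assumption 2 implies Assumption 1. Indeed, the $i$th price is an $L$-Lipschitz function of a uniform variable $U_i$, and the $j$th binary digit of $U_i$ moves it by at most $L2^{-j}$.

Assumption 1 also covers every factor model $X=\mu+\Lambda V$ with values in $[\frac12,1]^d$ whose factors $V_l$ are independent, with densities at least $1/L$ on their support $[0,1]$. The range of $X$ forces $\sum_l|\Lambda_{il}|\le\frac12$. Neither the number of factors nor the rank of $\Lambda$ is restricted.

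Throughout, $C$ and $c$ denote positive constants that depend at most on $L$ and $M$. In particular, they do not depend on $d$.

For a finite set $S$ of indices, define

$$\chi_S(z)=\prod_{b\in S}z_b,\qquad \psi_S(X)=E[\chi_S(Z)|X],\qquad m_S(g)=E[g(X)\psi_S(X)] .$$

The estimator rests on the fact that these moments determine a member of $\Psi$ in a way that is stable uniformly in $d$.

**Theorem 1:** *Let Assumption 1 hold. There is an absolute constant $K$ with the following property. If $r\ge3$ is an integer, $g,h\in\Psi$, and $|m_S(g)-m_S(h)|\le r^{-Kr}$ whenever $|S|\le r$, then*

$$E\big[g(X)-h(X)\big]^2\le \frac{C}{r^2}\qquad\text{and}\qquad \Pr\Big\{|g(X)-h(X)|>\frac{C(\log r)^3}{r}\Big\}\le\frac Cr .$$

Proof: In the Appendix.

We now define the estimator. Let $\bar Q$ be the sample mean of the $Q_t$, and put

$$N=\frac{n}{\log(2d)},\quad \hat w_b=2\max_i\lambda_{ib}\quad\text{(single equation)};\qquad N=n,\quad \hat w_b=\sum_i\bar Q_i\lambda_{ib}\quad\text{(multi-equation)}.$$

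Let $\delta=N^{-1/4}$ and $\hat B=\{b:\hat w_b\ge\delta\}$. This finite set contains the shocks that may have an appreciable effect on cost. Set

$$\hat m_S=\frac1n\sum_{t=1}^nY_t\psi_S(X_t)\ \text{ if } S\subset\hat B,\qquad \hat m_S=0\ \text{ otherwise}.$$

The estimator $\hat h$ is any measurably chosen member of $\Psi$ that comes within $\delta$ of minimizing

$$\sup_{|S|\le\log N}|m_S(g)-\hat m_S| \tag{2}$$

over $g\in\Psi$. It satisfies all the shape restrictions by construction.

## 3 Rates of Convergence for the Function and its First and Second Derivatives

Below, expectations are taken over both the sample and an independent price vector $X$. We start with the cost function.

**Theorem 2:** *Let Assumption 1 hold. In either model, for every $d$ and $n$ with $N\ge16$,*

$$\sup_{h\in\Psi}E\big[\hat h(X)-h(X)\big]^2\le C\Big(\frac{\log\log N}{\log N}\Big)^2 .$$

Proof: In the Appendix.

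Thus the multi-equation estimator is consistent however fast $d$ grows. The single equation estimator is consistent whenever $\log d=o(n)$.

We turn to factor demands. Let $\varphi(s)=(s-\frac12)(1-s)$. This weight discounts the demand for an input when its own price is near an end of its range.

**Theorem 3:** *Let Assumption 2 hold. In either model, for every $d$ and $n$ with $N\ge16$,*

$$\sup_{h\in\Psi}E\sum_{i=1}^d\varphi(X_i)\big[\hat h_i(X)-h_i(X)\big]^2\le C\,\frac{(\log\log N)^4}{\log N}.$$

Proof: In the Appendix.

The loss is a sum over all inputs, and it is not divided by $d$.

**Remark:** Under Assumption 2, the single equation estimator needs only $L$, not the densities. For each $i$, draw $n$ fresh uniform variables and assign them to the observations in the rank order of the $i$th price. The resulting vectors $\tilde U_t$ are *i.i.d.* uniform. Use their binary digits as the signs, and compute $m_S(g)$ from the empirical quantile functions.

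By the Dvoretzky–Kiefer–Wolfowitz inequality, outside an event of probability $C/N$, all the differences $\tilde U_{ti}-U_{ti}$ and all the quantile errors are at most $C(\log N/N)^{1/2}=o(\delta)$. By (1), members of $\Psi$ are 2-Lipschitz in the maximum norm on $[\frac12,1]^d$. The extra error in each moment is therefore $o(\delta)$, and Theorems 2 and 3 continue to hold.

**Remark:** Let Assumption 2 hold, and suppose that each third partial derivative of $h$ is bounded by $A$ on $[\frac12,1]^d$. The proof of Theorem 2 is unchanged if (2) is minimized over such functions only. On each two-dimensional coordinate slice, $u=\hat h-h$ then satisfies the interpolation inequality $\|D^2u\|_2\le C\|u\|_2^{1/3}(1+A)^{2/3}$. Jensen's inequality gives

$$\max_{i,j}E\big[\hat h_{ij}(X)-h_{ij}(X)\big]^2\le C(1+A)^{4/3}\Big(\frac{\log\log N}{\log N}\Big)^{2/3}.$$

Average second derivatives can be estimated much faster, and without smoothness. Under Assumption 2, let

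$$\xi_i=\frac{X_i-EX_i}{\operatorname{Var}X_i},\qquad \rho_i(s)=\frac{E[\xi_i1\{X_i>s\}]}{p_i(s)} .$$

Then $|\xi_i|\le C$, $0\le\rho_i\le C$ and $E\rho_i(X_i)=1$. For Lipschitz $g$, Fubini's theorem gives $E[g(X_i)\xi_i]=E[g'(X_i)\rho_i(X_i)]$ [see Yitzhaki (1996)]. For $i\neq j$ define

$$\Gamma_{ij}=E[h(X)\xi_i\xi_j]=E[h_i(X)\rho_i(X_i)\xi_j]. \tag{3}$$

If $h$ is twice continuously differentiable, then $\Gamma_{ij}=E[h_{ij}(X)\rho_i(X_i)\rho_j(X_j)]$. So $\Gamma_{ij}$ is a weighted average of the response of demand $i$ to price $j$. It is also the coefficient of $x_ix_j$ in the least squares quadratic approximation to $h$. Write $\|\Gamma\|^2=\sum_{i\ne j}\Gamma_{ij}^2$. Bessel's inequality gives $\|\Gamma\|\le C_0=\sqrt2/\min_i\operatorname{Var}X_i$.

To estimate $\Gamma$, put

$$R_{ti}=Y_t\xi_{ti},\quad\gamma=(n\log n)^{-1/3}\quad\text{(single equation)};$$
$$R_{ti}=Q_{ti}\rho_i(X_{ti}),\quad\gamma=(n\log n)^{-1/2}\quad\text{(multi-equation)}.$$

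Let $\hat J=\{i:n^{-1}\sum_tR_{ti}\ge\gamma\}$. Form the array with entries $n^{-1}\sum_tR_{ti}\xi_{tj}$ for distinct $i,j\in\hat J$ and zeros elsewhere. Let $\hat\Gamma$ be its projection on the ball of radius $C_0$.

**Theorem 4:** *Let Assumption 2 hold and let $n\ge2$. In the multi-equation model, for every $d$,*

$$\sup_{h\in\Psi}E\|\hat\Gamma-\Gamma\|^2\le C\,n^{-1/2}(\log n)^{1/2}.$$

*In the single equation model, if $\log d\le n^{1/4}$,*

$$\sup_{h\in\Psi}E\|\hat\Gamma-\Gamma\|^2\le C\,n^{-1/3}(\log n)^{2/3}.$$

Proof: In the Appendix.

**Remark:** The proof shows that the shape restrictions make $\Gamma$ approximately sparse. The Allen–Uzawa elasticity is $hh_{ij}/(h_ih_j)$, so these bounds are informative about elasticities only for inputs whose shares are not negligible.

## 4 Lower Bounds

### 4.1 Background

The rates in Theorems 2 and 3 are slow, and the two rates in Theorem 4 differ. We now show that these features belong to the problem and not to our estimators. In this section $X$ is uniform on $[\frac12,1]^d$ unless stated otherwise, and $n$ exceeds an absolute constant.

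### 4.2 Description of the Bounds

**Theorem 5:** *There is an absolute constant $K_0$ such that the following holds for $d\ge K_0\log n$. Suppose that $h(X_t)$ and $\nabla h(X_t)$ are observed without error. Then any estimators $\tilde h$ of the function and $\tilde q$ of its gradient satisfy*

$$\sup_{h\in\Psi}E\big[\tilde h(X)-h(X)\big]^2\ge\frac{c}{(\log n)^2},\qquad \sup_{h\in\Psi}E\sum_i\varphi(X_i)\big[\tilde q_i(X)-h_i(X)\big]^2\ge\frac c{\log n}.$$

Proof: In the Appendix.

**Theorem 6:** *Let $d\ge\sqrt n$. For any estimator $\tilde\Gamma$ there are a function $h\in\Psi$ and errors satisfying the conditions of Section 2 such that*

$$E\|\tilde\Gamma-\Gamma\|^2\ge\begin{cases}c\,n^{-1/2}(\log n)^{-1/2}&\text{in the multi-equation model},\\[2pt] c\,n^{-1/3}(\log n)^{-2/3}&\text{in the single equation model}.\end{cases}$$

Proof: In the Appendix.

### 4.3 Discussion of the Results

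Table 1 combines the upper and lower bounds.

**Table 1** Minimax Squared Error over $\Psi$ for Uniform Prices

| Target | Single equation ($d\ge\sqrt n$, $\log d\le n^{1/4}$) | Multi-equation (any $d\ge\sqrt n$) |
|---|---|---|
| Cost function | $(\log n)^{-2+o(1)}$ | $(\log n)^{-2+o(1)}$ |
| Factor demands, weighted by $\varphi$ | $(\log n)^{-1+o(1)}$ | $(\log n)^{-1+o(1)}$ |
| Average substitution matrix | $n^{-1/3+o(1)}$ | $n^{-1/2+o(1)}$ |

Three examples explain the form of the results.

First, the condition $\log d=o(n)$ is necessary in the single equation model. Suppose $\log d\ge\kappa n$ for a fixed $\kappa>0$, and let the errors be Normal. The $d$ functions $h(x)=ax_i$ are at mutual $L_2$ distance $a/\sqrt{24}$. The Kullback–Leibler divergences between their samples are of order $na^2$. For a small fixed $a$, Fano's inequality keeps the risk away from zero.

Second, prices cannot be allowed to approach zero freely. Let $X$ be uniform on $[0,1]^d$ with $d\ge2n$. Take $h(x)=\min\{1,\min_ic_i\,d\,x_i\}$, with the $c_i$ independent and uniform on $\{1,2\}$. Error-free data depend on $c_i$ only if some $X_{ti}\le1/d$, which has probability at most $\frac12$. With probability at least $1/(4e)$, a new price vector has exactly one coordinate $i$ below $1/d$, and that coordinate lies in $[1/(4d),1/(2d)]$. The two values of $c_i$ then give costs at least $\frac14$ apart. So no estimator is uniformly consistent.

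Third, least squares over all of $\Psi$ can interpolate the noise when there are many inputs. Suppose $|Y_t-\frac12|\le\frac1{200}$ for all $t$, and define

$$\ell_t(x)=Y_t+\frac1d\sum_i(1-X_{ti})(x_i-X_{ti}).$$

For $s\ne t$, the difference $\ell_t(X_s)-Y_t$ is an average of $d$ bounded independent terms with mean $\frac1{48}$. If $d/\log n$ is large, all these differences exceed $\frac1{96}$ with probability tending to one. The function $\min_t\ell_t$ then lies in $\Psi$ and fits every observation exactly.

## 5 Conclusion

For the price distributions considered here, the restrictions of production theory allow a cost function to be estimated with more inputs than observations. With independent prices the same is true of weighted factor demands and average substitution effects. We have determined the exponent of the best possible rate for each of these. Share equations, which Chak, Madras and Smith found important in small samples, remove all dependence on the number of inputs and improve the exponent for substitution effects.

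Several questions remain. The upper and lower bounds differ by powers of $\log\log n$ for the function and its gradient, and by powers of $\log n$ for the substitution matrix. For dependent prices we have assumed that the distribution is known. Finally, $\hat\Gamma$ is explicit, but $\hat h$ solves an infinite-dimensional convex program for which we do not provide an efficient algorithm.

## Appendix

In Lemmas 1 and 2, $B$ is a finite set and $Z$ is uniform on $\{-1,1\}^B$. We write $z^T$ for $z$ with the signs in $T$ reversed, and $z^b$ when $T=\{b\}$. For a real function $f$ on $\{-1,1\}^B$, let

$$\hat f(S)=E[f(Z)\chi_S(Z)],\qquad s_f(z)=\sum_{b\in B}|f(z)-f(z^b)| .$$

**Lemma 1:** *Suppose that for every $z$ there are weights $a_b(z)\ge0$ with $\sum_ba_b(z)\le1$ such that*

$$f(y)\le f(z)+\sum_{b:\,y_b\ne z_b}a_b(z)\quad\text{for all } y. \tag{A.1}$$

*Then $\|s_f\|_\nu\le10\nu^2$ for every integer $\nu\ge1$.*

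Proof: Fix $z$, and put $u_b=(f(z)-f(z^b))_+$ and $U=\sum_bu_b$. By (A.1) at $z$ we have $s_f(z)\le1+U$. By (A.1) at $z^b$ we have $u_b\le1$.

Call a set $T\subset\{b:u_b>0\}$ *good* if

$$\sum_{j\in T\setminus\{i\}:\ u_j\le u_i}a_j(z^i)\le\frac{u_i}2\quad\text{for every } i\in T .$$

Subsets of good sets are good.

Suppose $U\ge5\nu^2$, and draw $\nu$ indices independently with probabilities $u_b/U$. Two of them coincide with probability at most $\nu^2/(2U)$. Given that a particular draw equals $i$, the sum of $a_j(z^i)1\{u_j\le u_i\}$ over the other draws $j$ has mean at most $\nu u_i/U$. It therefore exceeds $u_i/2$ with probability at most $2\nu/U$. So the draws form a good set of size $\nu$ with probability at least $1-5\nu^2/(2U)\ge\frac12$. That is,

$$U^\nu\,1\{U\ge5\nu^2\}\le2\,\nu!\sum_{T\text{ good},\ |T|=\nu}\ \prod_{b\in T}u_b . \tag{A.2}$$

Let $T$ be good and non-empty, and let $i\in T$ have the largest $u_i$. By (A.1) at $z^i$,

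$$f(z^T)\le f(z^i)+u_i/2=f(z)-u_i/2 .$$

By (A.1) at $z^T$, it follows that $\sum_{j\in T}a_j(z^T)\ge u_i/2$. Hence $\sum_{j\in T}a_j(z^T)/u_j\ge\frac12$, or

$$\prod_{b\in T}u_b\le2\sum_{j\in T}a_j(z^T)\prod_{b\in T\setminus\{j\}}u_b .$$

Iterate this inequality and write $y=z^T$. We obtain

$$\prod_{b\in T}u_b\le2^\nu\sum a_{j_1}(y)\,a_{j_2}(y^{j_1})\cdots a_{j_\nu}\big(y^{\{j_1,\dots,j_{\nu-1}\}}\big),$$

where the sum is over the orderings $(j_1,\dots,j_\nu)$ of $T$.

For each fixed $T$, the vector $Z^T$ is uniform. The expectation of the sum in (A.2) is therefore at most

$$2^\nu E\sum_{j_1,\dots,j_\nu\text{ distinct}}a_{j_1}(Z)\,a_{j_2}(Z^{j_1})\cdots a_{j_\nu}\big(Z^{\{j_1,\dots,j_{\nu-1}\}}\big)\le2^\nu ,$$

as we see by summing over $j_\nu,j_{\nu-1},\dots,j_1$ in turn. Thus $\|U\|_\nu\le5\nu^2+(2^{\nu+1}\nu!)^{1/\nu}\le5\nu^2+4\nu$. □

**Lemma 2:** *For $f:\{-1,1\}^B\to[-1,1]$, let $W(f;r,\tau)$ be the sum of $\hat f(S)^2$ over the sets with $|S|\le r$ and $|\hat f(S)|\le\tau$. There is an absolute constant $K$ such that, for every integer $r\ge3$,*

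$$W(f;r,r^{-Kr})\le r^{-6}(1+Es_f).$$

Proof: Bonami's inequality states that $\|g\|_4\le3^{r/2}\|g\|_2$ for polynomials $g$ of degree at most $r$ [O'Donnell (2014), Theorem 9.21]. By duality and Hölder's inequality, every function $g$ satisfies

$$\sum_{|S|\le r}\hat g(S)^2\le3^r\|g\|_{4/3}^2\le3^r\Pr\{g\ne0\}^{1/2}\|g\|_2^2 . \tag{A.3}$$

Define $r_0=1$ and $r_{l+1}=\max\{r_l+1,\lfloor2r_l-2\sqrt{r_l}\rfloor\}$. Then $r_l\le2^l$ and $r_{l+1}\ge2r_l(1-\frac32r_l^{-1/2})$. The sequence eventually grows geometrically, so $\sum_lr_l^{-1/2}<\infty$. It follows that $r_l\ge c2^l$ for an absolute constant $c$.

Fix $\eta\in(0,1)$, and put

$$\tau_0=\eta,\qquad\theta_l=\eta^29^{-r_l},\qquad\tau_{l+1}=\eta\,\theta_l\tau_l^2 .$$

We show by induction that, for every $B$ and $f$,

$$W(f;r_l,\tau_l)\le18^l\eta\,(1+Es_f). \tag{A.4}$$

For $l=0$, the left side is at most $\eta^2+\eta\sum_b|\hat f(\{b\})|\le\eta(1+Es_f)$.

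Assume (A.4) for $l$, and partition $B$ into $B_1$ and $B_2$. For $T\subset B_1$ and $y\in\{-1,1\}^{B_2}$, let

$$g_T(y)=\sum_{T'\subset B_2}\hat f(T\cup T')\chi_{T'}(y).$$

This is the coefficient of $\chi_T$ in $f(\cdot,y)$. Call $T$ *heavy* if $\Pr\{|g_T|>\tau_l\}\ge\theta_l$. Since $\sum_TEg_T^2\le1$, there are at most $1/(\theta_l\tau_l^2)$ heavy sets.

If $T$ is not heavy, split $g_T$ according to whether $|g_T|\le\tau_l$, and apply (A.3) to the part where $|g_T|>\tau_l$. This gives

$$\sum_{T'\subset B_2,\ |T'|\le r_l}\hat f(T\cup T')^2\le2E\big[g_T^21\{|g_T|\le\tau_l\}\big]+2\eta\,Eg_T^2 .$$

Sum over the sets $T$ that are not heavy and have $|T|\le r_l$. By the induction hypothesis, the total is at most

$$2E_yW(f(\cdot,y);r_l,\tau_l)+2\eta\le2\cdot18^l\eta\,(1+Es_f)+2\eta .$$

The same argument applies with $B_1$ and $B_2$ exchanged. The sets $S$ with $|\hat f(S)|\le\tau_{l+1}$ whose two parts are both heavy contribute at most $\tau_{l+1}^2/(\theta_l\tau_l^2)^2\le\eta$.

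Call $S$ *balanced* if each of its two parts has at most $r_l$ elements. We have shown that the balanced sets with $|\hat f(S)|\le\tau_{l+1}$ contribute at most $9\cdot18^l\eta(1+Es_f)$.

Now choose the partition uniformly at random. Any $S$ with $|S|\le r_{l+1}$ is balanced with probability at least $\frac12$. This is immediate if $|S|\le r_l+1$. If $|S|\le2r_l-2\sqrt{r_l}$, it follows from Chebyshev's inequality, because $|S|/2+\sqrt{|S|/2}\le r_l$. Averaging over partitions proves (A.4) for $l+1$.

The recursion for $\tau_l$ and the bound $r_l\le2^l$ give

$$\log(1/\tau_l)\le2^l\big(4\log(1/\eta)+l\log3\big).$$

Take the least $l$ with $r_l\ge r$, so that $2^l\le2r/c$, and take $\eta=18^{-l}r^{-6}$. Then $\log(1/\tau_l)\le Kr\log r$ for an absolute constant $K$. Since $W$ is non-decreasing in $r$ and in $\tau$, the Lemma follows. □

**Proof of Theorem 1:** Choose a Borel selection $q$ in (1). By Assumption 1,

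$$h(\Phi(y))\le h(\Phi(z))+\sum_{b:\,y_b\ne z_b}a_b(z),\qquad a_b(z)=\sum_iq_i(\Phi(z))\lambda_{ib}, \tag{A.5}$$

and $\sum_ba_b(z)\le2L$. This property is preserved when we average over all but the first $k$ signs. The same is true for $g$.

Let $f=E[g(X)-h(X)|Z_1,\dots,Z_k]$. Then $|f|\le1$, and Lemma 1 gives $\|s_f\|_\nu\le40L\nu^2$. Also $\hat f(S)=m_S(g)-m_S(h)$ for $S\subset\{1,\dots,k\}$. By the hypothesis and Lemma 2,

$$\sum_{|S|\le r}\hat f(S)^2\le Cr^{-6}. \tag{A.6}$$

Define $Hf(z)=\frac12\sum_b(f(z)-f(z^b))$. Then $H\chi_S=|S|\chi_S$ and $|Hf|\le s_f/2$. Hence

$$\sum_{|S|>r}\hat f(S)^2\le r^{-2}\|Hf\|_2^2\le Cr^{-2},$$

and so $Ef^2\le Cr^{-2}$.

The operator $e^{-\theta H}$ averages over independent reversals of the signs, so it is a contraction in every $L_\nu$. Take $\theta=3(\log r)/r$ and $\nu=\lceil\log r\rceil$. Then

$$\|f-e^{-\theta H}f\|_\nu\le\theta\|Hf\|_\nu\le C(\log r)^3/r .$$

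By Markov's inequality, $|f-e^{-\theta H}f|$ exceeds $e$ times this bound with probability at most $e^{-\nu}\le1/r$. By (A.6),

$$\|e^{-\theta H}f\|_2^2\le Cr^{-6}+e^{-2\theta r}\le Cr^{-6},$$

so $|e^{-\theta H}f|>1/r$ with probability at most $Cr^{-4}$. Thus both conclusions hold for $f$, with constants that do not depend on $k$. Let $k\to\infty$, and apply the martingale convergence theorem and Fatou's lemma. □

**Proof of Theorem 2:** The loss is bounded, so we may assume that $N$ is large. Let $w_b=Ea_b(Z)$, with $a_b$ as in (A.5). In the multi-equation model we take $q(X)=E[Q|X]$. Then $\sum_bw_b\le2L$. Since $Z$ and $Z^b$ are exchangeable, for $b\in S$ we have

$$|m_S(h)|\le\tfrac12E\big|h(\Phi(Z^b))-h(\Phi(Z))\big|=E\big(h(\Phi(Z^b))-h(\Phi(Z))\big)_+\le w_b . \tag{A.7}$$

In the single equation model, $w_b\le\hat w_b$. The set $B^*=\hat B$ is not random, and $|B^*|\le2dL/\delta$.

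In the multi-equation model, $E\hat w_b=w_b$ and

$$E\sum_b(\hat w_b-w_b)^2\le\frac1nE\Big(\sum_b\sum_iQ_i\lambda_{ib}\Big)^2\le\frac{M^2L^2}n .$$

So $\sup_b|\hat w_b-w_b|\le\delta/2$ outside an event of probability $CN^{-1/2}$. In that case $\hat B$ is contained in $B^*=\{b:w_b\ge\delta/2\}$, and $|B^*|\le4L/\delta$.

In both models, then, with probability at least $1-CN^{-1/2}$ we have $\hat B\subset B^*$ and $w_b\le2\delta$ for every $b\notin\hat B$.

The variable $Y\psi_S(X)$ is sub-Gaussian with mean $m_S(h)$. Consider the probability that its sample mean errs by more than $\delta$ for some $S\subset B^*$ with $|S|\le\log N$. It is at most

$$2(1+|B^*|)^{\log N}e^{-cn\delta^2}\le CN^{-1/2},$$

because $n\delta^2$ equals $\sqrt N\log(2d)$ in the first model and $\sqrt N$ in the second.

Outside these events, (A.7) shows that the criterion (2) is at most $2\delta$ at $g=h$. It is then at most $3\delta$ at $\hat h$. Consequently, with probability at least $1-CN^{-1/2}$,

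$$|m_S(\hat h)-m_S(h)|\le5N^{-1/4}\quad\text{whenever } |S|\le\log N . \tag{A.8}$$

Take $r=\lfloor c\log N/\log\log N\rfloor$, with $c$ small enough that $r\le\log N$ and $r^{-Kr}\ge5N^{-1/4}$. Theorem 1 bounds the loss by $C/r^2$ when (A.8) holds. Otherwise the loss is at most one. □

**Proof of Theorem 3:** Let $g,h\in\Psi$, $u=g-h$ and $\beta>0$. Let $u^\beta$ be $u$ truncated to $[-\beta,\beta]$. Fix all coordinates except the $i$th, and let primes denote derivatives in that coordinate on $[\frac12,1]$.

The function $\varphi$ vanishes at both ends of this interval, and $|\varphi'|\le\frac12$. By concavity,

$$\int\varphi\,|dg'|=-\int\varphi\,dg'=\int\varphi'g'\le\frac12\int g',$$

and likewise for $h$. Integration by parts therefore gives

$$\int\varphi\,(u')^21\{|u|<\beta\}=-\int u^\beta\,d(\varphi u')\le\beta\Big(\int\varphi\,|du'|+\int|\varphi'||u'|\Big)\le\beta\int(g'+h') .$$

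Use the density bounds, average over the other coordinates, and sum over $i$. By (1),

$$E\sum_i\varphi(X_i)u_i^2\,1\{|u|<\beta\}\le L^2\beta\,E\sum_i(g_i+h_i)\le4L^2\beta .$$

Also $\sum_i\varphi(X_i)u_i^2\le1$ almost surely, since $\varphi\le\frac1{16}$ and $\sum_i|u_i|\le4$. Hence

$$E\sum_i\varphi(X_i)u_i(X)^2\le4L^2\beta+\Pr\{|u(X)|\ge\beta\}.$$

When (A.8) holds, apply this inequality with $g=\hat h$, with $r$ as in the preceding proof, and with $\beta$ a large multiple of $(\log r)^3/r$. By the second part of Theorem 1, the right side is at most $C(\log r)^3/r\le C(\log\log N)^4/\log N$. When (A.8) fails, the loss is at most one. □

**Proof of Theorem 4:** We may assume that $n$ is large. Put $G_i=h_i(X)\rho_i(X_i)$ and $\beta_i=EG_i$. Then $0\le G_i\le C$, and $\sum_i\beta_i\le C$ by (1). In both models $ER_i=\beta_i$, and $E[R_i\xi_j]=\Gamma_{ij}$ for $j\ne i$.

We first bound the rows of $\Gamma$ by a standard argument [see Talagrand (1996)]. For a unit vector $(v_j)_{j\ne i}$, Hoeffding's inequality shows that $V=\sum_{j\ne i}v_j\xi_j$ is sub-Gaussian. By (3), for $\theta\ge0$,

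$$\sum_{j\ne i}v_j\Gamma_{ij}=E[G_iV]\le\theta\beta_i+CE(V-\theta)_+\le\theta\beta_i+Ce^{-c\theta^2}.$$

For $0<\beta_i\le\frac12$, take $\theta$ to be a large multiple of $(\log(1/\beta_i))^{1/2}$. This gives

$$\sum_{j\ne i}\Gamma_{ij}^2\le C\beta_i^2\log(1/\beta_i).$$

If $\beta_i=0$, the row vanishes.

Let $J_-=\{i:\beta_i\ge2\gamma\}$ and $J_+=\{i:\beta_i\ge\gamma/6\}$, so that $|J_+|\le C/\gamma$. Since $\Gamma$ is symmetric,

$$\sum_{i\ne j,\ (i,j)\notin J_-\times J_-}\Gamma_{ij}^2\le C\sum_{i\notin J_-}\beta_i^2\log(1/\beta_i)\le C\gamma\log n . \tag{A.9}$$

Next we show that $J_-\subset\hat J\subset J_+$ with probability at least $1-C/n$. In the single equation model the $R_i$ are sub-Gaussian. The probability of failure is at most $2de^{-cn\gamma^2}$, which is small enough because $\log d\le n^{1/4}$.

In the multi-equation model, $0\le R_i\le C_1$ for a constant $C_1$. Put $\kappa=n\gamma/C_1$. By the multiplicative Chernoff bounds, an index in $J_-$ is omitted with probability at most $e^{-c\kappa}$. An index $i\notin J_+$ is included with probability at most

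$$(e\beta_i/\gamma)^\kappa\le(e\beta_i/\gamma)\,2^{1-\kappa}.$$

The sum of all these probabilities is at most $C\gamma^{-1}e^{-c\kappa}\le C/n$, whatever the value of $d$.

Projection on the ball does not increase the error, and it keeps the loss below $4C_0^2$. Using (A.9), we obtain

$$E\|\hat\Gamma-\Gamma\|^2\le\frac1n\sum_{i,j\in J_+,\ i\ne j}E[R_i^2\xi_j^2]+C\gamma\log n+\frac Cn .$$

In the single equation model $ER_i^2\le C$, so the first term is at most $C/(n\gamma^2)$. In the multi-equation model $ER_i^2\le C_1\beta_i$, so it is at most $C/(n\gamma)$. Substituting the two values of $\gamma$ gives the result. □

**Proof of Theorem 5:** We use a random technology with the structure of the logit model [McFadden (1974)]. Let $k=\lceil K_0\log n\rceil$. Let $\zeta=(\zeta_v)$, $v\in\{0,1\}^k$, be independent standard exponential variables, and define

$$F(x)=\min_v\Big\{\sum_{i\le k}v_ix_i+\log\zeta_v\Big\},\qquad h=\frac12+\frac F{4k}.$$

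The function $h$ is continuous, concave and non-decreasing. Since $2^k\min_v\zeta_v$ is standard exponential, $|F|\le2k$ on $[0,1]^d$ with probability tending to one. In that case $h\in\Psi$.

Let $V(x)$ be the minimizing $v$, so that the gradient of $h$ in the first $k$ coordinates is $V(x)/(4k)$. The variables $e^{v\cdot x}\zeta_v$ are independent exponentials with rates $e^{-v\cdot x}$. Two facts follow for fixed $x$.

(i) $F(x)$ is a translate of the logarithm of a standard exponential variable, so its density is at most $1/e$.

(ii) $V(x)$ has the law $\pi_x(v)\propto e^{-v\cdot x}$. Its coordinates are independent, and each takes both values with probability at least $\frac14$.

Let $X_0$ be the independent price vector at which the loss is evaluated. Write $\pi_t=\pi_{X_t}$, and put

$$\mathcal V=\{v:\pi_0(v)>n^2\pi_t(v)\text{ for }t=1,\dots,n\}.$$

Then $\sum_{t=1}^n\pi_t(\mathcal V)\le1/n$, and

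$$E\,\pi_0(\mathcal V^c)\le n\sum_{t=1}^nE\sum_v\sqrt{\pi_0(v)\pi_t(v)}=n^2\varrho^k .$$

Here $\varrho<1$ is the expected Hellinger affinity for one coordinate, an absolute constant. Choose $K_0$ so that $n^2\varrho^k\le1/n$.

Take two independent arrays $\zeta'$ and $\zeta''$ with the law of $\zeta$, independent of the prices. Construct $\zeta$ by using $\zeta'$ on $\mathcal V$ and $\zeta''$ off $\mathcal V$. Given the prices, $\zeta$ still consists of independent standard exponentials, so it is independent of the prices.

If the minimizers at $X_0$ for $\zeta$ and $\zeta'$ both lie in $\mathcal V$, these two arrays give the same pair $(F(X_0),V(X_0))$. If the minimizers at $X_1,\dots,X_n$ for $\zeta$ and $\zeta''$ all lie outside $\mathcal V$, these two arrays give the same data. So, apart from an event of probability at most $4/n$, the target is computed from $\zeta'$ and the estimators from $\zeta''$. Quantities computed in this way are independent given the prices.

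By (i), such an estimate of $F(X_0)$ errs by at least $\frac12$ with probability at least $1-1/e$.

By (ii), for any such estimate $y$ of $V(X_0)$, the events $|y_i-V_i(X_0)|\ge\frac12$ are conditionally independent, and each has probability at least $\frac14$. Since $E\varphi(X_{0i})>0$, Chebyshev's inequality gives $\sum_{i\le k}\varphi(X_{0i})(y_i-V_i(X_0))^2\ge ck$ with probability tending to one.

For large $n$, therefore, with probability at least $\frac12$ we have $h\in\Psi$ and the two losses are at least $1/(64k^2)$ and $c/(16k)$ respectively. Averaging over $\zeta$ proves both bounds. □

**Proof of Theorem 6:** Let $c_1>0$ be a small constant. In the single equation model take

$$D=\lfloor(n/\log n)^{1/3}\rfloor,\qquad \alpha^2=c_1/n .$$

In the multi-equation model take

$$D=\lfloor(n/\log n)^{1/2}\rfloor,\qquad\alpha^2=c_1/(nD).$$

In both cases $D\le d$ and $D^3\alpha^2\le c_1/\log n$.

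Consider the symmetric $D\times D$ matrices with zero diagonal and other entries $\pm\alpha$. At least half of them have operator norm at most $C\alpha\sqrt D$ [Vershynin (2018), Corollary 4.4.8], and this is less than $1/(4D)$ for large $n$. By Hoeffding's inequality, the proportion of these matrices that differ from a given one in fewer than a quarter of the off-diagonal entries is at most $e^{-cD^2}$. Greedy selection thus gives a family $\mathcal A$ such that

$$\log|\mathcal A|\ge cD^2,\qquad\|A\|_{\rm op}\le\frac1{4D},\qquad\|A-A'\|^2\ge cD^2\alpha^2\quad\text{for distinct } A,A'\in\mathcal A .$$

Write $z_i=x_i-\frac34$ for $i\le D$, and define the concave quadratic

$$g_A(x)=\frac12+\frac1{4D}\sum_{i\le D}z_i-\frac1{8D}\sum_{i\le D}z_i^2+\frac12z^{\top}Az .$$

Let $\Omega_A$ be the set of $x\in[\frac12,1]^d$ with $\max_i|(Az)_i|\le1/(16D)$. If $c_1$ is small, Hoeffding's inequality gives

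$$\Pr\{X\notin\Omega_A\}\le2D\exp\big(-1/(32D^3\alpha^2)\big)\le n^{-10}.$$

On $\Omega_A$, the first $D$ partial derivatives of $g_A$ lie in $[1/(8D),3/(8D)]$, and $|g_A-\frac12|\le\frac5{64}$.

Let $h^A$ be the infimum of the tangent planes of $g_A$ at points of $\Omega_A$. Each of these planes stays within $\frac5{64}+\frac38<\frac12$ of $\frac12$ on $[0,1]^d$, so $h^A\in\Psi$. Moreover $h^A=g_A$ on $\Omega_A$, and the first $D$ partial derivatives of $h^A$ lie in $[1/(8D),3/(8D)]$ almost everywhere.

By (3), the matrix $\Gamma$ of $h^A$ has entries $A_{ij}+O(n^{-10})$ for distinct $i,j\le D$. So these matrices are at mutual squared distance at least $cD^2\alpha^2$.

Let the cost errors be $N(0,\frac12)$. For the cost data, the Kullback–Leibler divergence between $A$ and $A'$ is

$$nE\big[h^A(X)-h^{A'}(X)\big]^2\le CnD^2\alpha^2+1 .$$

In the multi-equation model, given $X$ and independently of the cost error, let $Q$ be the $i$th unit vector with probability $h^A_i(X)$, and zero with the remaining probability. That remaining probability is at least $\frac58$. Bounding the Kullback–Leibler divergence by the chi-square divergence, we find that the demand data add at most

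$$CnD\sum_{i\le D}E\big[h^A_i(X)-h^{A'}_i(X)\big]^2\le CnD^3\alpha^2+1 .$$

In either model the total divergence is at most $Cc_1D^2+2$. For small $c_1$ and large $n$, this is below $\frac14\log|\mathcal A|$.

By Fano's inequality [see Tsybakov (2009), Section 2.7], any rule for identifying $A$ then errs, for some $A$, with probability at least $\frac34-\log2/\log|\mathcal A|\ge\frac12$. Apply this to the rule that selects the matrix $\Gamma$ nearest to $\tilde\Gamma$. The risk of $\tilde\Gamma$ is then at least $cD^2\alpha^2$ for some $A$, which is the stated bound in each model. □
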